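# ROBUST NETWORK DESIGN WITH ECONOMIES OF SCALE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An undirected network with edge costs must be provisioned so that it can carry every traffic matrix in a given polytope. Reserving $x$ units on an edge $e$ costs $c_ef(x)$, where $f$ is concave and non-decreasing. Fiorini, Oriolo, Sanità and Theis gave a constant factor approximation for the case where the polytope is a symmetric hose. For general polytopes the known guarantee is $O(\log n)$, and with linear $f$ fixed routes can cost $\Omega(\log n)$ times more than routes that adapt to the traffic.

We show that the logarithm disappears when $f(\lambda x)\le C\lambda^\alpha f(x)$ for all $x>0$ and $\lambda\ge1$, with fixed $C$ and $\alpha<1$. This includes $f(x)=x^\alpha$. For every network and every traffic polytope, some solution with one fixed path per pair then costs at most a constant times the cheapest reservation that merely satisfies the cut condition. The constant depends only on $C$ and $\alpha$. Given oracles for $f$ and for linear optimization over the polytope, such a solution can be found in deterministic polynomial time. For every concave $f$ outside this class, the gap between fixed and adaptive routing is unbounded.

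## 1. INTRODUCTION

In robust network design we are given an undirected network with edge costs and a set of possible traffic matrices. We must choose a path for each pair of vertices and reserve enough capacity to carry any one of the matrices along these paths. The symmetric Virtual Private Network (VPN) problem is the case where the only restriction on traffic is a bound on the total at each terminal. This is called the symmetric hose model.

Goyal, Olver and Shepherd [14] proved that the symmetric VPN problem always has an optimal solution supported on a tree. Fiorini, Oriolo, Sanità and Theis [9] extended this to concave costs and obtained a constant factor approximation. In that setting concavity is a source of difficulty, since it turns a polynomial problem into an NP-hard one.

For general traffic polytopes, linear costs are already difficult. Under standard complexity assumptions there is no constant factor approximation [18], and fixing the paths in advance can lose a factor $\Omega(\log n)$ [13]. We show that economies of scale remove both obstacles, provided they are present at every order of magnitude. No assumption on the shape of the traffic polytope is needed.

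### 1.1. Detailed description of the problems

An instance of *concave Robust Network Design* (cRND) is a quadruple $(G,c,\mathcal D,f)$. Here $G=(V,E)$ is a connected simple undirected graph on $n$ vertices and $c\in\mathbb R_+^E$. The polytope $\mathcal D\ne\{0\}$ consists of non-negative vectors $D=(D_{uv})$ indexed by unordered pairs of vertices. The function $f:\mathbb R_+\to\mathbb R_+$ is concave and non-decreasing, and vanishes only at $0$. A reservation $\gamma\in\mathbb R_+^E$ costs $\sum_ec_ef(\gamma_e)$.

For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$, and let
$$h(S):=\max_{D\in\mathcal D}\sum_{u\in S,\,v\notin S}D_{uv}.$$
We consider four notions of feasibility.

**Single-path routing.** Each pair has one path, and $\gamma$ carries every $D\in\mathcal D$ along these paths. The optimal cost is $\mathrm{OPT}$.

**Fractional routing.** Each pair has a fixed unit flow in place of a path. The optimal cost is $\mathrm{OPT}_{\rm frac}$.

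**Dynamic routing.** Each $D\in\mathcal D$ may be routed by its own multicommodity flow. The optimal cost is $\mathrm{OPT}_{\rm dyn}$.

**Cut condition.** We only ask that $\gamma(\delta(S))\ge h(S)$ for all $S\subseteq V$. The optimal cost is $\mathrm{OPT}_{\rm cut}$.

Clearly $\mathrm{OPT}_{\rm cut}\le\mathrm{OPT}_{\rm dyn}\le\mathrm{OPT}_{\rm frac}\le\mathrm{OPT}$. We say that $f$ has *uniform economies of scale* if there are $C\ge1$ and $0<\alpha<1$ with
$$f(\lambda x)\le C\lambda^\alpha f(x)\qquad\text{for all }x>0,\ \lambda\ge1.\tag{1}$$
Examples are $x^\alpha$, a fixed charge plus $x^\alpha$, and $\min\{x^\alpha,M\}$. In algorithmic statements the data are rational, and we have oracles for evaluating $f$ and for maximizing a linear function over $\mathcal D$.

### 1.2. Previous work

The polyhedral traffic model is due to Ben-Ameur and Kerivin [5]. With arbitrary concave costs, constant factors are known for the symmetric hose model [9] and for the asymmetric one (Rothvoß and Sanità [19]).

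For arbitrary $\mathcal D$ and linear $f$, tree embeddings [8] give an $O(\log n)$ approximation, an observation credited to Gupta in [13]. By subadditivity the argument also applies to concave $f$. We know of no better published bound for general polytopes, even for $f(x)=\sqrt x$. For linear $f$, Goyal, Olver and Shepherd [13] showed that $\mathrm{OPT}/\mathrm{OPT}_{\rm dyn}$ can be $\Omega(\log n)$. Olver and Shepherd [18] proved polylogarithmic hardness for single-path routing, and Al-Najjar, Ben-Ameur and Leguay [1] proved hardness of every constant factor for dynamic routing.

When $\mathcal D$ is a single point, cRND is the uniform multicommodity buy-at-bulk problem. It has an $O(\log n)$ approximation [3, 8], and a logarithmic factor was recently obtained for non-uniform costs as well [10]. For unrestricted concave $f$, Andrews [2] proved hardness $\Omega(\log^{1/4-\varepsilon}n)$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.

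### 1.3. Our contribution / Paper outline

**Theorem 1.** *For all $C\ge1$ and $0<\alpha<1$ there is a constant $\Gamma$ such that every cRND instance satisfying (1) has $\mathrm{OPT}\le\Gamma\cdot\mathrm{OPT}_{\rm cut}$. For fixed $C$ and $\alpha$, and given the two oracles, a single-path solution of cost at most $\Gamma\cdot\mathrm{OPT}_{\rm cut}$ can be computed in deterministic polynomial time.*

One algorithm therefore approximates all four problems. The hypothesis on $f$ is exactly what a bounded gap requires.

**Theorem 2.** *For a fixed $f$, the following are equivalent: (i) $f$ has uniform economies of scale; (ii) $\mathrm{OPT}/\mathrm{OPT}_{\rm cut}$ is bounded over all instances; (iii) $\mathrm{OPT}/\mathrm{OPT}_{\rm dyn}$ is bounded over all instances.*

Our constant $\Gamma$ is very large and we do not optimize it. The solutions need not be trees.

In Section 2 we reduce Theorem 1 to the rounding of a covering linear program, and in Section 3 we do the rounding. Each vertex walks to a common root, taking one step per distance scale. Paying for each scale separately would lose a logarithm, so we distinguish three situations.

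- Where the required capacity grows quickly with the scale, whole clusters move together and (1) makes their costs decrease geometrically.
- Where an auxiliary forest branches, ends or passes close to itself, we shorten the forest and pay with the length saved.
- Elsewhere the forest is locally a path, and steps of different scales cancel modulo 2.

Several ingredients are borrowed. Routing $u$ to $v$ inside the symmetric difference of two root walks comes from [14]. We use the prize-collecting clustering of Bateni, Hajiaghayi and Marx [4], geometric cost levels as in Goel and Estrin [11], and the round-or-cut method of Carr et al. [6]. Charging all distance scales to one shrinking forest follows the work on light spanners of Chechik and Wulff-Nilsen [7] and Le and Solomon [17].

## 2. THE APPROXIMATION ALGORITHM

Until Section 3.6 we assume (1). Constants in $O(\cdot)$ depend only on $C$ and $\alpha$.

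### 2.1. Preliminaries

For $A\subseteq E$, let $\hat h(A)$ be the maximum, over $D\in\mathcal D$, of the total demand between different components of $G-A$. One oracle call computes it. We have $h(S)\le\hat h(\delta(S))$ and $h(S\triangle S')\le h(S)+h(S')$.

Let $D_{\max}:=\hat h(E)$, and let $D_{\min}$ be the smallest positive value of $\max_{D\in\mathcal D}D_{uv}$ over all pairs. The next lemma is proved in the appendix.

**Lemma 3.** *It suffices to prove Theorem 1 for $c\equiv1$, with a running time that may also depend polynomially on $f(D_{\max})/f(D_{\min})$.*

From now on $c\equiv1$. We write $d$ for distance and $B(x,r)$ for the set of vertices of $G$ within distance $r$ of $x$.

Every positive capacity needed by a single-path routing lies in $[D_{\min},D_{\max}]$. We redefine $f(x)$ as $f(D_{\min})(x/D_{\min})^\alpha$ below this interval and as $f(D_{\max})(x/D_{\max})^\alpha$ above it. This leaves the cost of every single-path routing unchanged. It multiplies $\mathrm{OPT}_{\rm cut}$ by at most $C$, since capacities above $D_{\max}$ are never needed. The new $f$ is non-decreasing and satisfies (1), and $f(x)/x$ is non-increasing. In particular $f$ is subadditive. Concavity is not used again.

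Put $\Lambda:=10^4$ and let $Q\ge2$ be a large integer constant. For each *level* $k=0,1,\dots$ define
$$\kappa_k:=Q^kf(D_{\min})/n,\qquad M_k:=\max\{2^t: t\in\mathbb Z,\ f(2^t)\le\kappa_k\},\qquad\sigma_k:=\kappa_k/M_k .$$
Then $\kappa_k/2<f(M_k)\le\kappa_k$, so (1) gives $M_{k+1}/M_k\ge(Q/2C)^{1/\alpha}$. As $\alpha<1$, we can fix $Q$ so that
$$\sigma_{k+1}\le\sigma_k/(2\Lambda).\tag{2}$$
We also have
$$f(x)\le\kappa_k+\sigma_kx\qquad\text{for all }x\ge0\text{ and all }k.\tag{3}$$

### 2.2. From cRND to a covering problem

Let $K$ be the least level with $M_K\ge D_{\max}$. Consider the following linear program in variables $z^k\in[0,1]^E$, where $z^k=0$ for $k\ge K$:
$$\text{minimize }\ \|z\|:=\sum_k\kappa_kz^k(E)\quad\text{subject to}\quad z^k(A)\ge1\ \text{ whenever }\hat h(A)>M_k.\tag{LP}$$

**Lemma 4.** *Both $\kappa_0n$ and the optimum of (LP) are $O(\mathrm{OPT}_{\rm cut})$.*

*Proof.* Let $\gamma$ satisfy the cut condition. Some cut has capacity at least $D_{\min}$, so $\gamma$ costs at least $f(D_{\min})=\kappa_0n$.

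A uniformly random union of components of $G-A$ separates each disconnected pair with probability $1/2$, and its cut lies in $A$. Hence $\hat h(A)\le2\gamma(A)$, and $z^k_e:=\min\{1,2\gamma_e/M_k\}$ is feasible. In $\sum_k\kappa_kz^k_e$, the terms with $M_k<\gamma_e$ sum to at most $4f(\gamma_e)$. By (2), the remaining terms sum to at most $8f(\gamma_e)$. $\square$

### 2.3. An approximation algorithm for cRND

We do not need to separate over all constraints of (LP). The following theorem, proved in Section 3, uses only polynomially many of them.

**Theorem 5.** *Given any $z^0,\dots,z^{K-1}\in[0,1]^E$, one can compute a single-path solution and a list of pairs $(k,A)$ with $z^k(A)<1$, such that the following holds. If $\hat h(A)\le M_k$ for every pair in the list, then the solution costs $O(\kappa_0n+\|z\|)$. The running time is polynomial in the input size and $f(D_{\max})/f(D_{\min})$.*

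---

**Algorithm 1.** For $Z=\kappa_0,2\kappa_0,4\kappa_0,\dots$, run the ellipsoid method on the constraints of (LP) together with $\|z\|\le Z$. At each point $z$ of the unit cube with $\|z\|\le Z$:

1. Compute the solution and the list of Theorem 5.
2. If a listed pair has $\hat h(A)>M_k$, use $z^k(A)\ge1$ as the separating inequality.
3. Otherwise output the solution and stop.

---

*Proof of Theorem 1.* For each $Z$, the method either stops or certifies in polynomial time that the system is infeasible [15]. By Lemma 4 it stops with $Z=O(\mathrm{OPT}_{\rm cut})$. Theorem 5 then bounds the cost. The existence statement alone follows by applying Theorem 5 to the vector $z$ from the proof of Lemma 4. $\square$

## 3. ROUNDING

Fix $z$. Put $r_j:=\Lambda^j$, and let $J\ge3$ be least with $r_J\ge n$. The index $j$ is called the *scale*. Put $n_0:=\Lambda^5$ and $\eta:=1/(64n_0)$.

### 3.1. From fractional covers to forests

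The next lemma is the clustering result of [4] in the form we need. A proof is included in the appendix.

**Lemma 6.** *Given $\varphi\in\mathbb Q_+^V$, one can find in polynomial time a spanning forest $F$ of $G$ with at most $2\varphi(V)$ edges and the following property. For each connected subgraph $X$ of $G$, some component of $F$ contains vertices of $X$ of total $\varphi$-value at least $\varphi(V(X))-|E(X)|$.*

Fix a level $k$. Initially all edges are *uncovered*. Process the pairs $(x,j)$ with $x\in V$ and $1\le j<J$ in order of non-decreasing $j$, writing $r=4r_j$. When $(x,j)$ is reached, let $U_k(x,j)$ be the set of uncovered edges with an end in $B(x,2r)$.

- If $z^k(U_k(x,j))>\eta r$, *select* the pair and cover these edges.
- Otherwise, call the pair *$k$-thin* if every path from $B(x,r)$ to $V\setminus B(x,2r)$ has at least $r/2$ uncovered edges at this moment.

**Lemma 7.** *(a) Let $(x,j)$ be $k$-thin and $X\subseteq U_k(x,j)$. One can find a set $S$ with $B(x,4r_j)\subseteq S\subseteq B(x,8r_j)$ and $\delta(S)\subseteq U_k(x,j)$ such that*
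$$z^k(\delta(S))\le4\eta,\qquad z^k(\delta(S)\cap X)\le z^k(X)/r_j .$$

*(b) After attaching pendant paths to $G$, one can find a forest $H_{k+1}$ with $O(z^k(E))$ edges and no isolated vertices that has two properties. It contains every $v\in V$ with $z^k(\delta(v))\ge1$. For every pair $(x,j)$ that is not $k$-thin, it has a component of $d$-diameter at least $r_{j+1}$ within distance $24r_j$ of $x$.*

*Proof.* (a) For integers $0\le t<r/2$, let $S_t$ be the set of vertices reachable from $B(x,r)$ using at most $t$ uncovered edges. These sets lie between the two balls, and their cuts are disjoint subsets of $U_k(x,j)$. By Markov's inequality, each of the two bounds fails for fewer than half of them.

(b) Give mass $4r_j$ to $x$ for each selected pair $(x,j)$, and one more unit to each $v$ with $z^k(\delta(v))\ge1$. Selected pairs cover disjoint edge sets, so the total mass is at most $(1/\eta+2)z^k(E)$. Apply Lemma 6 with $\varphi$ equal to 24 times the mass. Discard the components of mass zero, and attach a new pendant path with $24\Lambda m$ edges to each component of mass $m>0$. The result is $H_{k+1}$.

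Let $(x,j)$ not be $k$-thin, and put $r=4r_j$. It suffices to find a component of mass at least $r/24$ within distance $6r$ of $x$. This is clear if the pair is selected.

Otherwise take a path with fewer than $r/2$ uncovered edges that starts in $B(x,r)$ and stops on first leaving $B(x,2r)$. Its first covered edge was covered by a selected pair $(y,i)$ with $r':=4r_i\le r$. Replace the segment from this edge to the last edge covered by the same pair with a walk through $y$ of length at most $6r'$. Continue in the same way along the rest of the path.

We obtain a walk in $B(x,6r)$ of length at most $r/2+6m$, where $m$ is the total mass of its vertices. Its ends are more than $r$ apart. So $m\ge r/12$, and the length is at most $12m$. By Lemma 6, the walk meets a component of mass at least $m/2$. $\square$

Let $H_0$ be a spanning tree of $G$ with a pendant path of $r_J$ edges attached. Let $G^+$ be $G$ together with all the pendant paths, and extend $d$ to $G^+$.

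### 3.2. Some tools

A *skeleton* is an abstract forest $T$ without isolated nodes. We call its edges *links*. Each node has a position in $G^+$, and the two ends of a link have equal or adjacent positions. Distances $d$ between nodes refer to their positions.

Each link has a level, and the level of a node is the highest level of an incident link. Let $T^k$ be the forest formed by the links of level at least $k$, and put $\Phi(T):=\sum_k\kappa_k|E(T^k)|$.

Let $T_1$ be the disjoint union of the forests $H_k$, where $H_k$ has level $k$. By Lemma 7,
$$\Phi:=\Phi(T_1)+\|z\|=O(\kappa_0n+\|z\|).$$
Our goal is a solution of cost $O(\Phi)$.

**Rounds.** For $j=1,\dots,J+4$, round $j$ turns $T_j$ into $T_{j+1}$ in two phases. Write $L=L_j:=1000r_j=r_{j+1}/10$.

*Trimming.* In each $T^k$, keep only the links that are the middle link of a path of $2L+1$ links in $T^k$. The resulting forests are still nested, and they define the new levels.

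*Shortcutting.* Call a node $a$ of level $k$ *plain* if it is the middle node of a path of $2L$ links in $T^k$ such that

- all nodes of the path have level $k$ and have degree 2 in $T^k$, and
- no link of the path has been added or demoted in the current phase.

We call this the *plain path* of $a$. As long as there is a plain node $a$, of level $k$ say, and a node $b$ of $T^k$ off its plain path with $d(a,b)\le100r_j$, perform the following *operation of level $k$*.

1. Add a new path of level $k$ from $a$ to $b$ with $\max\{1,d(a,b)\}$ links.
2. If $a$ and $b$ were already connected in $T^k$, demote to level $k-1$ the first $L$ links of the old path from $a$ to $b$. For $k=0$, delete these links.
3. If the skeleton now has a cycle, delete a link of lowest level on that cycle.

The operation is an *exchange* if step 2 applies, and a *join* otherwise. No operation raises the level of a node, and none splits or creates a component of any $T^i$.

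In round $j$, let $t_k$ be the number of links trimmed from $T^k$. Let $x_k$ and $y_k$ be the numbers of exchanges and joins of level $k$. Each leaf of the trimmed $T^k$ has its own trimmed path of $L$ links. So there are at most $t_k/L$ leaves after trimming, and $y_k\le t_k/(2L)$.

Step 1 adds at most $L\kappa_k/5$ to the potential, and step 2 removes $L\kappa_k$. The round therefore terminates, and
$$\Phi(T_j)-\Phi(T_{j+1})\ge\sum_k\kappa_k(0.9\,t_k+0.8\,Lx_k).$$
Setting $\mu^j_k:=\sum_{i\ge k}(t_i/L+x_i+y_i)$ and summing over the rounds gives
$$\sum_j\sum_k\kappa_kr_j\mu^j_k=O(\Phi).\tag{4}$$
Only operations of level at least $k$ alter $T^k$, and each creates at most four leaves. Hence $T^k_{j+1}$ has $O(\mu^j_k)$ leaves.

**Sites.** For $1\le j\le J$ and each $k$, choose a maximal set of level-$k$ nodes of $T_j$ with pairwise distances greater than $r_j$. These are the *sites* of scale $j$, and they form the set $N_j$. Sites of different scales are regarded as distinct.

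The set $N_0$ has one site at each $v\in V$. Its level is the least $k$ with $z^k(\delta(v))<1$. We write $\operatorname{lev}(a)$ for the level of a site $a$. The *weight* of $a\in N_j$ is $r_j\kappa_{\operatorname{lev}(a)}$.

A site $a\in N_j$ is *regular* if $3\le j<J$ and, in each round $i=j,\dots,j+4$, its node keeps its level and is plain at the end of the round. We denote that plain path by $\Pi_i(a)$, and put $\Pi(a):=\Pi_{j+1}(a)$. All other sites are *irregular*.

**Lemma 8.** *(a) Let $1\le j\le J$. If a component of $H_k$ has $d$-diameter at least $r_j$, then each of its vertices is within $2r_j$ of a site of $N_j$ of level at least $k$.*

*(b) Let $a\in N_j$ and $b\in N_{j'}$ be regular. Suppose that $\max\{j,j'\}\le i\le\min\{j,j'\}+4$ and $d(a,b)\le100r_i$. Then $a$ and $b$ have the same level $k$, and they are joined by a path $R(a,b)\subseteq\Pi_i(a)\cap\Pi_i(b)$ with at most $L_i$ links. This path lies in both $T_i^k$ and $T_{i+1}^k$, and does not depend on $i$.*

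*(c) A ball of radius $50r_{j+4}$ in $G^+$ contains at most $n_0$ regular sites of $N_j$.*

*(d) Each regular $a\in N_j$ has a successor, that is, a site $a^+\in N_{j+1}$ of the same level with $d(a,a^+)\le r_{j+1}$. If $a^+$ is regular, then $\Pi(a)\subseteq\Pi(a^+)$.*

*(e) The irregular sites have total weight $O(\Phi)$.*

*Proof.* (a) Let $X$ be the component. We show by induction on $i\le j$ that some component of $T_i^k$ comes within $2(L_1+\dots+L_{i-1})\le r_i/4$ of every vertex of $X$.

For $i<j$, that component has diameter greater than $2L_i$. Trimming leaves a connected part of it that is within $L_i$ of all its nodes. An exchange at $a$ removes from $T^k$ only nodes within $L_i$ of $a$. Afterwards $a$ has just one link in $T^k$ that was neither added nor demoted, so $a$ stays in $T^k$ for the rest of the round. This completes the induction, and (a) follows from the maximality of the sets of sites.

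(b) Assume $\operatorname{lev}(a)\le\operatorname{lev}(b)$. No operation is possible at the end of round $i$, so $b$ lies on $\Pi_i(a)$. Thus the levels are equal, and by symmetry $a$ lies on $\Pi_i(b)$. The links of a plain path were present in $T_i^k$. The admissible values of $i$ form an interval, and paths in a forest are unique, so the path does not depend on $i$.

(c) By (b), these sites have the same level and lie on one path of $2L_{j+4}$ links. They are more than $r_j$ apart.

(d) The node $a$ keeps its level $k$ in $T_{j+1}$, which gives $a^+$. The path $\Pi_{j+2}(a)$ lies in $T^k_{j+2}$, and near $a$ this forest is just the path $\Pi_{j+1}(a)$. Hence $\Pi(a)\subseteq\Pi_{j+2}(a)\subseteq T^k_{j+3}$.

If $a^+$ is regular, then $R(a,a^+)$ has at most $L_{j+1}$ links and lies in $T^k_{j+3}$. In that forest, $\Pi(a)$ is therefore within $2L_{j+1}\le L_{j+2}$ links of $a^+$. So it lies on $\Pi(a^+)$.

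(e) A set of nodes pairwise more than $r$ apart, in a forest with $m$ links and $p$ components, has size $O(p+m/r)$. With (4), this shows that $N_J$ has weight $O(\Phi)$. The same bound is immediate for $N_1$ and $N_2$. It holds for $N_0$ because a site of level $k$ in $N_0$ lies on $H_k$.

Now fix a round $i\ge3$ and a level $k$, and put $\nu:=\mu^{i-1}_k+\mu^i_k$. The nodes that leave $T^k$ in round $i$ lie on trimmed or demoted links. There are $O(r_i\nu)$ such links. They form $O(\nu)$ components, because each trimmed piece contains a leaf of $T_i^k$.

Next consider $T^k_{i+1}$. Mark its leaves and branch nodes, the leaves of $T^{k+1}_{i+1}$, and the nodes on its added or demoted links. The marked nodes lie on $O(\nu)$ paths of at most $L_i$ links each, and removing them leaves $O(\nu)$ paths. A node of level $k$ that is not plain is within $L_i$ links of a marked node. So the non-plain nodes of level $k$ also lie in a forest with $O(r_i\nu)$ links and $O(\nu)$ components.

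Consequently, for $i-4\le j\le i$, only $O(\nu)$ sites of level $k$ in $N_j$ first fail the regularity test in round $i$. Now apply (4). $\square$

**Crowded sites.** Put $n_1:=n_0+2\Lambda Q$. For $j=1,\dots,J-1$ in turn, call a site of $N_j$ *crowded* if more than $n_1$ sites of the same scale and level lie within $300r_j$ of it. For each level $k$, choose a maximal family of crowded sites of level $k$ that are pairwise more than $600r_j$ apart. At the position of each, add to $N_{j+1}$ a new irregular site of level $k+1$. Thus:

$(\ast)$ *Every crowded site of $N_j$ is within $600r_j$ of a site of $N_{j+1}$ of higher level.*

By Lemma 8(c), each new site accounts for its own $2\Lambda Q$ irregular sites of level $k$ in $N_j$. The weight added to $N_{j+1}$ is therefore at most half the irregular weight of $N_j$. So Lemma 8 remains true.

**Quiet sites.** Two sites of scales $j\le j'$ are *close* if $j'\le j+2$ and their distance is at most $50r_{j+4}$. By Lemma 8, close regular sites have equal levels, and only $O(1)$ regular sites are close to any given site.

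A site $b$ is *quiet* if every site close to it of level at least $\operatorname{lev}(b)$, including $b$ itself, is regular. Otherwise it is *busy*. Charging each busy site to an irregular site that makes it busy, we obtain
$$\text{the busy sites have total weight }O(\Phi).\tag{5}$$

### 3.3. The routing

For $a\in N_j$ with $1\le j<J$, let $m(a)$ be the highest level of a site of $N_{j+1}$ within $3r_{j+1}$ of $a$, or $0$ if there is none. Call $a$ *stable* if $m(a)\le\operatorname{lev}(a)$. From $(\ast)$ we get:

$(\ast\ast)$ *If $a\in N_j$ is stable, then no site of $N_j$ of level at least $\operatorname{lev}(a)$ within $r_{j+1}$ of $a$ is crowded.*

An edge of $G$ is *$j$-exposed* if neither of its ends is within $3r_{j-1}$ of a regular site of $N_{j-1}$.

Each stable $a\in N_j$ receives a set $S_a\subseteq V$ and two edge sets $X(a)\subseteq U(a)$. All three are empty if no vertex of $G$ is within $4r_j$ of $a$. Otherwise pick such a vertex $x$ and put $m=m(a)$. The pair $(x,j)$ is $m$-thin, since otherwise Lemmas 7(b) and 8(a) would give a site of $N_{j+1}$ of level above $m$ within $3r_{j+1}$ of $a$.

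Let $U(a):=U_m(x,j)$, let $X(a)$ be the set of its $j$-exposed edges, and take $S_a$ from Lemma 7(a). Then $S_a$ contains every vertex of $G$ within $4r_j$ of $a$ and none beyond $12r_j$. Moreover
$$z^m(\delta(S_a))\le4\eta,\qquad r_j\,z^m(\delta(S_a)\cap X(a))\le z^m(X(a))\le z^m(U(a))\le4\eta r_j .\tag{6}$$

The site $a\in N_0$ at a vertex $v$ is declared stable, with $m(a):=\operatorname{lev}(a)$ and $S_a:=\{v\}$. We put all pairs $(m(a),\delta(S_a))$ on the list of Theorem 5. In bounding the cost we may therefore assume that
$$h(S_a)\le M_{m(a)}\qquad\text{for all stable }a.\tag{7}$$

Fix an order of the sites, and use it to break all ties. A vertex $u$ is *captured* at scale $j$ if $u\in S_a$ for some stable $a\in N_j$. The first such $a$ is its *captor*. No vertex is captured at scale $J$.

For $u\in V$, let $p_0(u)=q_0(u)$ be its own site in $N_0$. For $j=1,\dots,J$ define two sites of $N_j$.

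- The site $q_j(u)$ has highest level among those within $40r_j$ of $p_{j-1}(u)$. For $j=J$, the distance is measured from one fixed vertex of $G$ instead.
- If $u$ has a captor $a$ at scale $j$, then $p_j(u)$ has highest level among the sites within $60r_j$ of $a$. Otherwise $p_j(u):=q_j(u)$.

These sites exist by Lemma 8(a) applied to $H_0$. By induction,
$$d(u,q_j(u))\le41r_j,\qquad d(u,p_j(u))\le72r_j.$$
Also, for $j\ge1$,
$$\operatorname{lev}(p_j(u))\ge\operatorname{lev}(q_j(u))\ge\operatorname{lev}(a)\quad\text{for all }a\in N_j\text{ with }d(u,a)\le39r_j.\tag{8}$$

*Step $j$* of $u$ consists of the *first leg* $p_{j-1}(u)\to q_j(u)$ and, if $p_j(u)\ne q_j(u)$, the *second leg* $q_j(u)\to p_j(u)$. A leg goes from its *tail* to its *head*. If both ends are regular, it follows the path $R$ of Lemma 8(b), with $i=j+1$. Any other leg follows a fixed shortest path of $G^+$. In both cases its length is $O(r_j)$.

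Let $W_u$ be the set of edges of $G$ traversed an odd number of times by the steps of $u$. All walks end at the same site, so $u$ and $v$ are the only vertices of odd degree in $W_u\triangle W_v$. **Route each pair $u,v$ on a path in $W_u\triangle W_v$, and reserve the least feasible capacities.** The capacity of an edge $e$ is then at most $h(\{u:e\in W_u\})$.

We split the cost into two parts. A leg is *paid* if its tail is irregular or its head is busy. Let $S_\lambda$ be the set of vertices that use the leg $\lambda$.

A link $\tau$ is *calm at scale $j$* if $\tau\in\Pi(b)$ for some quiet $b\in N_j$. A *run* of $\tau$ is a maximal interval $I$ of scales at which $\tau$ is calm. Let $S_{\tau,I}$ be the set of vertices whose steps with index in $I$ traverse $\tau$ an odd number of times.

An unpaid leg of step $j$ uses only links that are calm at scale $j$. Hence $\{u:e\in W_u\}$ is a symmetric difference of sets $S_\lambda$ for paid legs traversing $e$ and sets $S_{\tau,I}$ for links positioned on $e$. By the subadditivity of $h$ and $f$, the cost is at most
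$$\sum_{\lambda\text{ paid}}O(r_{j(\lambda)})\,f(h(S_\lambda))+\sum_{(\tau,I)}f(h(S_{\tau,I})),\tag{9}$$
where $j(\lambda)$ is the index of the step containing $\lambda$.

We need one more lemma. Say that a vertex is *held* at scale $i$ if it lies in $S_a$ for a regular stable $a\in N_i$.

**Lemma 9.** *Let $b\in N_j$ be quiet, of level $k$.*

*(a) Among the sites close to $b$, the regular ones have level $k$ and the irregular ones have lower level.*

*(b) For $j-2\le i\le j+1$, every regular $a\in N_i$ within $2r_{j+2}$ of $b$ is stable and has $m(a)=k$.*

*(c) Let $y\in V$ be within $r_{j+2}$ of $b$ and within $72r_i$ of a regular $a\in N_i$, where $j-2\le i\le j$. Then $y$ is held at scale $i+1$. Moreover, every stable site of $N_i$ whose set contains $y$ is regular.*

*Proof.* Part (a) follows from the definition of quiet and Lemma 8(b). In (b), the successor $a^+$ gives $m(a)\ge k$, and (a) gives $m(a)\le k$.

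In (c), the site $a^+$ is within $4r_{i+1}$ of $y$, and it is regular and stable by (a) and (b). So $y$ is held at scale $i+1$. A stable site of $N_i$ whose set contains $y$ is within $3r_{i+1}$ of $a^+$. Its level is therefore at least $k$, and it is regular by (a). $\square$

### 3.4. The cost of the paid legs

Give a first leg the level of its tail. Give a second leg the average of the levels of its two ends, rounded down. By (8), the head of a second leg has level at least that of its tail. Write $\kappa_\lambda$ and $\sigma_\lambda$ for the values of $\kappa$ and $\sigma$ at the level of $\lambda$. By (3), the next lemma bounds the first sum in (9).

**Lemma 10.** *We have $\sum_{\lambda\text{ paid}}r_{j(\lambda)}\big(\kappa_\lambda+\sigma_\lambda h(S_\lambda)\big)=O(\Phi)$.*

*Proof.* The ends of a second leg of step $j$ are at most $113r_j$ apart. Neither is crowded, by (8) and $(\ast\ast)$ applied to the captor. So a given site is joined by second legs to at most $n_1$ sites of each level. Summing geometric series, we get for every site $a$
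$$\sum_{\lambda\text{ second leg with head }a}\kappa_\lambda=O(\kappa_{\operatorname{lev}(a)}),\qquad\sum_{\lambda\text{ with tail }a}\sigma_\lambda=O(\sigma_{\operatorname{lev}(a)}).\tag{10}$$
Here we used that each site is the tail of at most one first leg.

*The terms $\kappa_\lambda$.* Charge a first leg with an irregular tail to that tail. Any other paid first leg has a regular tail $a$ and a busy head. By (8) applied to $a^+$, the head has level at least $\operatorname{lev}(a)$. Charge the leg to its head, which receives $O(1)$ such charges.

If a second leg has a quiet head, then the captor is regular by Lemma 9(c), and the tail is regular by (8) and Lemma 9(a). So paid second legs have busy heads, and (10) applies. By (5),
$$\sum_{\lambda\text{ paid}}r_{j(\lambda)}\kappa_\lambda=O(\Phi).\tag{11}$$

*Origins.* Suppose that $p_j(u)\ne p_j(v)$. We claim that there is a stable $b\in N_i$ with $i\le j$ such that $S_b$ separates $u$ from $v$, $d(u,b)\le36r_i$, and $u$ is not captured at any of the scales $i+1,\dots,j$. We call $b$ the *origin* of $(u,v,j)$.

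To find it, let $i\le j$ be the last scale at which either $u$ is captured, or $v$ is captured and $d(u,v)\le24r_i$. If $i=0$ or $d(u,v)>24r_i$, take the captor of $u$. Otherwise neither vertex is captured at the scales $i+1,\dots,j$, so $p_i(u)\ne p_i(v)$. The first set of scale $i$ that contains one of the two vertices then contains only one, and we take its site.

Put $m=m(b)$, and let $\ell_t$ be the highest level of a site of $N_t$ within $4r_t$ of $u$. Then $\ell_{i+1}\ge m$. This follows from the definition of $m(b)$, or from $u\in H_m$ if $i=0$.

For $i<t\le j$, the site attaining $\ell_t$ is not stable, since otherwise $u$ would be captured. Hence $\ell_{t+1}>\ell_t$. By (8), the sites $q_j(u)$, $p_j(u)$ and $q_{j+1}(u)$ all have level at least
$$m+\max\{0,\,j-i-1\}.\tag{12}$$

*The terms $\sigma_\lambda h(S_\lambda)$.* Let $u\in S_\lambda$ and $v\notin S_\lambda$. Then $p_j(u)\ne p_j(v)$ for some $j$ such that $\lambda$ is either a leg of step $j+1$ or a second leg of step $j$. Let $\mathcal O(\lambda)$ be the set of origins of these triples $(u,v,j)$. Every pair separated by $S_\lambda$ is separated by some $S_b$ with $b\in\mathcal O(\lambda)$. So (7) gives
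$$h(S_\lambda)\le\sum_{b\in\mathcal O(\lambda)}M_{m(b)}.$$

If an origin $b\in N_i$ is quiet, then $u$ is captured at scale $i+1$ by Lemma 9(c), so $i=j$. Such origins are close to the tail of $\lambda$, so there are $O(1)$ of them. Each has $\sigma_\lambda M_{m(b)}\le\kappa_\lambda$ by (12). Their total contribution is bounded by (11).

Now let $b\in N_i$ be a busy origin. We attach a site $a\in N_i$ to its contribution. If $\lambda$ is a second leg of step $j$, then $i=j$ and we take $a:=q_i(u)$. Otherwise we take $a:=p_i(u)$. Since $u$ is not captured at the scales $i+1,\dots,j$, the pair $(a,j)$ leaves at most three possibilities for the tail of $\lambda$. By (10), (12) and (2), the total contribution attached to $(b,a)$ is at most
$$\sum_{j\ge i}O(r_j)\,\sigma_{m+\max\{0,j-i-1\}}M_m=O(r_i\kappa_m)=O(r_i\kappa_{\operatorname{lev}(b)}).$$

Here $d(a,b)\le108r_i$ and $\operatorname{lev}(a)\ge\operatorname{lev}(b)$, and $a=b$ if $i=0$. If $a$ is regular or $i=0$, charge this amount to $b$, which receives $O(1)$ charges. Otherwise charge it to $a$. By $(\ast\ast)$, at most $n_1$ stable sites of each level charge $a$, so $a$ receives $O(r_i\kappa_{\operatorname{lev}(a)})$ in total. The lemma follows from (5). $\square$

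### 3.5. The cost of the runs

Let $b\in N_j$ be quiet, of level $k$. With $a$ ranging over the regular sites of $N_{j-1}\cup N_j$ within $r_{j+2}$ of $b$, put
$$A^+(b):=\bigcup_a\delta(S_a),\qquad A(b):=\bigcup_a\big(\delta(S_a)\cap X(a)\big).$$
By Lemma 8(c), Lemma 9(b) and (6),
$$z^k(A^+(b))\le8n_0\eta=1/8.\tag{13}$$

Let $Y(b)$ be the set of irregular sites of $N_{j-2}\cup N_{j-1}$ within $r_{j+2}$ of $b$. For $a\in N_i$, put $V_a:=\{u:p_i(u)=a\}$.

Consider a run $I$ of a link $\tau$. For each $j\in I$, fix a quiet $b_j\in N_j$ with $\tau\in\Pi(b_j)$. Consecutive sites $b_j$ are close, so they all have the same level $k$. The next lemma expresses the cancellation along a run: only the exposed parts of the cuts accumulate.

**Lemma 11.** *After polynomially many pairs are added to the list, we may assume that*
$$h(S_{\tau,I})\le M_k\Big(1+3\sum_{j\in I}z^k(A(b_j))\Big)+\sum_{j\in I}\sum_{a\in Y(b_j)}h(V_a).$$

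*Proof.* Fix $j\in I$ and put $b=b_j$. Consider the vertices whose step $j$ traverses $\tau$ an odd number of times. Split them into the set $S'_j$ of those held at scale $j-1$ and the set $S''_j$ of the others.

For an edge $yy'$ of $G$ and a scale $i$, put $\chi_i(yy'):=1$ if both ends are held at scale $i$, the sites $p_i(y)$ and $p_i(y')$ are regular, and $\tau\in R(p_i(y),p_i(y'))$. Otherwise put $\chi_i(yy'):=0$.

The link $\tau$ is within $L_{j+1}=r_{j+2}/10$ of $b$, and the paths $R$ involved have at most $L_{j+1}$ links. So the vertices of $S'_j\cup S''_j$, and the edges with $\chi_{j-1}=1$ or $\chi_j=1$, are within $r_{j+2}/4$ of $b$. It suffices to work within distance $r_{j+2}/2$ of $b$. In this region, Lemma 9 and (8) give the following for $i\in\{j-1,j\}$.

- A vertex held at scale $j-1$ is held at scale $j$.
- If $y$ is held at scale $i$, then $q_i(y)$, $p_i(y)$ and all sites of $N_i$ whose sets contain $y$ are regular.
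- Both ends of an edge that is not $i$-exposed are held at scales $i-1$ and $i$.

We draw two consequences.

(A) An edge with exactly one end held at scale $j-1$ is $(j-1)$-exposed, and so it lies in $A(b)$.

(B) Suppose that one end of an edge is held at scale $i$ and the other end has a different captor or none. Then the edge lies in $\delta(S_a)$ for a regular $a\in N_i$, and hence in $A^+(b)$. If it is $i$-exposed, it lies in $A(b)$. This applies in particular when $\chi_i=1$.

*Claim 1. An edge $yy'\notin A(b)$ lies in $\delta(S'_j)$ if and only if $\chi_{j-1}(yy')\ne\chi_j(yy')$.*

By (A), either both ends or neither end is held at scale $j-1$. If both are held, then the sites $p_{j-1}$, $q_j$ and $p_j$ of both ends are regular. The two steps and the paths $R(p_{j-1}(y),p_{j-1}(y'))$ and $R(p_j(y),p_j(y'))$ form a closed walk in the forest $T_{j+1}$. This walk traverses $\tau$ an even number of times, which gives the claim.

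If neither end is held, then neither is in $S'_j$, and $\chi_{j-1}=0$. The edge is $j$-exposed, so $\chi_j=0$ by (B).

*Claim 2. If $u\in S''_j$ and $v\notin S''_j$ are connected in $G-A(b)$, then $V_a$ separates them for some $a\in Y(b)$.*

A leg of $u$ in step $j$ traverses $\tau$, so both ends of that leg are regular. If it is the first leg, then $u$ is held at scale $j$ by Lemma 9(c). If it is the second leg, then $u$ is captured at scale $j$, and hence held, again by Lemma 9(c).

Consider the set of vertices that are not held at scale $j-1$ and have the same captor as $u$ at scale $j$. Every edge leaving this set is $j$-exposed, and lies in $A(b)$ by (A) or (B). So $v$ belongs to the set, and $p_j(v)=p_j(u)$. Since $v\notin S''_j$, it follows that $p_{j-1}(v)\ne p_{j-1}(u)$.

If $p_{j-1}(u)$ is irregular, take it as $a$. Otherwise Lemma 9(c) shows that $u$ is not captured at scale $j-1$ and that $a:=p_{j-2}(u)$ is irregular. Suppose that $v\in V_a$. Then $q_{j-1}(v)=q_{j-1}(u)=p_{j-1}(u)$ is regular. As $v$ is not held at scale $j-1$, it is not captured there, by Lemma 9(c). This gives $p_{j-1}(v)=p_{j-1}(u)$, a contradiction. Claim 2 follows.

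Now split $I$ greedily into consecutive blocks with $\sum_jz^k(A(b_j))\le1/2$ in each block. By (13), there are at most $1+3\sum_{j\in I}z^k(A(b_j))$ blocks. For a block $[s,t]$, put
$$A:=A^+(b_s)\cup A^+(b_t)\cup\bigcup_{j=s}^tA(b_j).$$
Then $z^k(A)\le3/4$. We add $(k,A)$ to the list, so we may assume that $\hat h(A)\le M_k$.

For an edge outside $A$, Claim 1 telescopes over $j=s,\dots,t$, and $\chi_{s-1}=\chi_t=0$ by (B). Thus $S'_s\triangle\cdots\triangle S'_t$ is a union of components of $G-A$. By Claim 2, a pair separated by $S_{\tau,[s,t]}$ is therefore either disconnected in $G-A$, or separated by some $V_a$ with $a\in Y(b_j)$ and $s\le j\le t$. Summing over the blocks proves the lemma. $\square$

**Lemma 12.** *We have $\sum_j\sum_{b\in N_j\text{ quiet}}r_j\,\kappa_{\operatorname{lev}(b)}\,z^{\operatorname{lev}(b)}(A(b))=O(\Phi)$.*

*Proof.* Each site $a$ occurs in the definition of $A(b)$ for $O(1)$ quiet sites $b$, all of level $k=m(a)=\operatorname{lev}(a)$. By (6), it contributes $O(\kappa_kz^k(X(a)))$. By (6) and (5), the busy sites $a$ contribute $O(\Phi)$ in total.

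Fix $k$. Call $(e,a)$ an *event* of scale $i$ if $a\in N_i$ is quiet of level $k$ and $e\in X(a)$. We must bound the sum of $\kappa_kz^k_e$ over all events. Each edge has $O(1)$ events per scale.

Given an event, follow the successors $a_i:=a$ and $a_{s+1}:=a_s^+$ up to the first $t$ for which $a_{t+1}$ is busy. The sites $a_i,\dots,a_t$ are quiet. For $i<s\le t$, the edge $e$ has an end within $2r_s$ of $a_s$. Hence
$$e\text{ is not }s\text{-exposed for }i+2\le s\le t.\tag{14}$$
Moreover, $e\in U(a_t)$ unless $e$ was covered before the set $U(a_t)$ was formed in Section 3.1.

If $e\in U(a_t)$, charge the event to $a_t$. By (14), only $O(1)$ events of $e$ are charged to this site. So $a_t$ receives $O(\kappa_kz^k(U(a_t)))=O(\kappa_kr_t)$, by (6). Pass this amount to the busy site $a_{t+1}$, which is the successor of $O(1)$ sites. By (5), these charges total $O(\Phi)$ over all levels.

If $e\notin U(a_t)$, then $e$ is covered and has no event of scale above $t$. By (14), it has none of scale above $i+1$. So each edge has $O(1)$ events of this kind at each level, and these contribute $O(\|z\|)=O(\Phi)$. $\square$

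*Proof of Theorem 5.* By Lemma 10, it remains to bound the second sum in (9). By (3) and Lemma 11, a run $(\tau,I)$ of level $k$ contributes at most
$$2\kappa_k+3\kappa_k\sum_{j\in I}z^k(A(b_j))+\sigma_k\sum_{j\in I}\sum_{a\in Y(b_j)}h(V_a).$$

If $I$ ends at $j$, then $b_j^+$ is regular and $\tau\in\Pi(b_j^+)$ by Lemma 8(d). Since $\tau$ is not calm at scale $j+1$, the site $b_j^+$ is busy. Its path has $O(r_j)$ links, so the first terms total $O(\Phi)$ by (5).

Each quiet site of $N_j$ serves as $b_j$ for $O(r_j)$ links. So the second terms total $O(\Phi)$ by Lemma 12.

Finally, an irregular site $a\in N_i$ belongs to $Y(b)$ for $O(1)$ quiet sites $b$, all of higher level by Lemma 9(a). It therefore contributes $O(r_i\sigma_{\operatorname{lev}(a)}h(V_a))$ to the third terms. If $V_a$ is non-empty, it equals $S_\lambda$ for the paid first leg $\lambda$ with tail $a$. So the third terms total $O(\Phi)$ by Lemma 10.

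For the running time, note that $J=O(\log n)$ and that $\Phi/\kappa_0$ is polynomial in $n$ and $f(D_{\max})/f(D_{\min})$. Up to a constant factor, this ratio bounds the sizes of the skeletons and, by (4), the number of operations. All other steps are explicit and take polynomial time. $\square$

### 3.6. A remark on costs without uniform economies of scale

*Proof of Theorem 2.* Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails.

If some $\lambda\ge4$ satisfied $f(\lambda x)\le\lambda f(x)/2$ for all $x>0$, then iterating would give (1) with $C=\lambda$ and $\alpha=\log_\lambda(\lambda/2)$. So for every $\lambda\ge4$ there is an $x$ with $f(\lambda x)>\lambda f(x)/2$. On $[x,\lambda x]$, the ratio $f(y)/y$ then varies by a factor of at most 2.

By [13, Theorem 1], for every $\beta$ there is an instance with linear costs and $\mathrm{OPT}\ge\beta\cdot\mathrm{OPT}_{\rm dyn}>0$. Consider the positive capacities in one optimal dynamic solution and in the minimal reservations of all single-path routings. There are finitely many of them. For large $\lambda$, we can scale $\mathcal D$ so that they all lie in $[x,\lambda x]$. With cost function $f$, the scaled instance has $\mathrm{OPT}\ge(\beta/2)\,\mathrm{OPT}_{\rm dyn}$. So (iii) fails. $\square$

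Theorem 2 concerns gaps over all polytopes. Special cases can have good approximations without (1), as with rent-or-buy for a single traffic matrix [16]. We leave open the right dependence of $\Gamma$ on $\alpha$, and whether the solution in Theorem 1 can always be taken to be a tree.

## APPENDIX

### Proofs for Section 2.1

*Proof of Lemma 3.* Put $N:=n^2$ and $m_{uv}:=\max_{D\in\mathcal D}D_{uv}$. Ignore the pairs with $m_{uv}=0$. Let class $i$ consist of the pairs with $N^i\le f(m_{uv})<N^{i+1}$. Each non-empty class defines an instance, by projecting $\mathcal D$ onto its pairs. By subadditivity, solutions for the classes can be combined at a cost no greater than the sum of their costs.

Let $a_i$ be the minimum and $b_i$ the sum of $m_{uv}$ over class $i$, so that $f(b_i)\le N^{i+2}$. Suppose that $\gamma$ satisfies the cut condition for class $i$. Define
$$\gamma^i_e:=\begin{cases}0&\text{if }\gamma_e<a_i/(2N),\\ \min\{2\gamma_e,b_i\}&\text{otherwise.}\end{cases}$$
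Every positive cut requirement of the class lies in $[a_i,b_i]$, and less than $a_i/2$ units of capacity are discarded. So $\gamma^i$ also satisfies the cut condition for the class.

If $\gamma^i_e>0$, then
$$N^{i-1}\le f(\gamma^i_e)\le\min\{2f(\gamma_e),N^{i+2}\}.$$
Hence $\sum_if(\gamma^i_e)=O(f(\gamma_e))$ for every $\gamma$ that satisfies the original cut condition. The cut optima of the classes thus sum to $O(\mathrm{OPT}_{\rm cut})$, and we may assume that there is a single class $i$. In that case $f(D_{\max})/f(D_{\min})\le N^2$.

Let $\Delta$ be the largest $c$-distance between the two vertices of a pair in the class. The case $\Delta=0$ is trivial. Integrating over the balls around one end of a farthest pair gives $\mathrm{OPT}_{\rm cut}\ge N^i\Delta$. Shortest path routing gives $\mathrm{OPT}_{\rm cut}\le N^{i+2}\Delta$.

For an optimal $\gamma$, the vector $\gamma^i$ costs at most $2\,\mathrm{OPT}_{\rm cut}$. So it uses no edge with $c_e>2N^3\Delta$, and we delete these edges. Round each remaining $c_e$ up to a positive multiple of $\Delta/N^3$. This raises the cost of $\gamma^i$ by at most $N^i\Delta\le\mathrm{OPT}_{\rm cut}$.

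Finally, subdivide the edges into pieces of length $\Delta/N^3$, rescale, and treat each connected component separately. Subdivision preserves the cut condition and the cost of every routing on simple paths. The resulting instances have unit costs and polynomial size. $\square$

### Proofs for Section 3.1

*Proof of Lemma 6.* We follow [4, 12]. Start with singleton clusters, and give each vertex $v$ a budget $\varphi(v)$. A cluster is *active* while one of its vertices has budget left. Each active cluster $S$ raises a variable $y_S$ at unit rate, and its vertices with remaining budget share the expense equally. When an edge $e$ between two clusters reaches $\sum_{S:e\in\delta(S)}y_S=1$, add $e$ to the forest and merge the two clusters.

Once all budgets are spent, repeatedly delete any edge that is the only remaining edge leaving a cluster that was inactive at some time. Let $F$ be the resulting spanning forest.

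At any time of the growth, contracting the current clusters turns $F$ into a forest in which no inactive cluster is a leaf. The active clusters therefore have average degree at most 2. Integrating over time gives $|E(F)|\le2\sum_Sy_S=2\varphi(V)$.

Let $X$ be connected, and let $X_0$ be the set of its vertices that never paid for a cluster containing all of $X$. These vertices paid only for clusters whose cuts contain an edge of $X$. Hence $\varphi(X_0)\le|E(X)|$.

An inactive cluster that contains a vertex of $V(X)\setminus X_0$ contains all of $X$, so it separates no two such vertices. These vertices are connected before the deletions, and thus remain connected in $F$. $\square$
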